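# Solving smoothed linear feasibility in Õ(1/σ) steps with a weighted Perceptron barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-concordant Perceptron solves a feasible system $Ax>\mathbf 0$, with $M$ constraints and $N$ variables, in a number of Newton steps proportional to $M$ times a logarithmic condition number. Weighted path following replaces $M$ by $\sqrt N$. This paper removes the polynomial dependence on both dimensions in the smoothed model.

Let $A=\bar A+\sigma G$, where $\bar A$ is any matrix with rows of norm at most 1, $G$ is standard Gaussian and $0<\sigma\le1$. We give a deterministic algorithm such that, with probability $1-\delta$ over $G$, either the system is infeasible or an exact solution is returned within $\sigma^{-1}\operatorname{polylog}(M/\sigma\delta)$ steps. Each step solves one linear system in exact real arithmetic. No bound on the margin or on $M/N$ is assumed. The gain over $\sqrt N$ is polynomial when $\sigma\ge N^{-1/2+\varepsilon}$. The best worst-case bound is not improved.

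## Claim

- **Definition 1.** A matrix $A\in\mathbb R^{M\times N}$ is *separable* if $Ax>\mathbf 0$ has a solution. In that case $\Omega=\min\{\|\omega\|^2: A\omega\ge\mathbf 1\}$. A *step* solves one linear system, with one right-hand side, whose matrix is $AA^T$ plus a positive diagonal matrix.

- **Definition 2** (Spielman and Teng [5]). A *smoothed instance* is $A=\bar A+\sigma G$, where the rows of $\bar A$ have norm at most 1, the entries of $G$ are independent standard Gaussians, and $0<\sigma\le 1$. We assume $M>N\ge2$. The case $N=1$ is trivial, and for $M\le N$ it almost surely suffices to solve $AA^Tv=\mathbf 1$.

- **Lemma 1** (known in essence [6, 7]). A smoothed instance is separable with $\Omega>t^2$ with probability at most $4N^{1/4}\sqrt M/(\sigma t)$.

- **Remark (earlier work).** For unit rows, Chan-Hon-Tong [1] uses $\widetilde O(M\log\Omega)$ damped Newton steps. Path following reduces the factor $M$ to $\sqrt M$ [2, 3], and Lee and Sidford [4] reach $\sqrt N$. By Lemma 1, smoothed instances therefore take $\widetilde O(\sqrt N)$ linear solves, the best published bound that we know for them.

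  The smoothed analysis in [7] controls the condition number and keeps the square root. Average-case analyses such as [8] also keep a polynomial factor. Bounds polynomial in the inverse margin [6, 9] depend polynomially on the dimensions here, since the noise guarantees only an inverse polynomial margin. The recent method of [10] needs logarithmically many matrix inversions, but follows each with polynomially many sequential coordinate updates.

- **Definition 3.** Put $q=\lceil\log_2M\rceil+2$, $\alpha=1-1/q$ and $P(t)=1-(1-t)_+^2$. Fix a total weight $n$, with $n=M$ or $5\le n<M$. For $v>\mathbf 0$ and $n<M$, define $\xi(v)>0$ and $w(v)$ by
$$w_m=P\big((v_m/\xi)^\alpha\big),\qquad \sum_m w_m=n .$$
For $n=M$, put $w=\mathbf 1$ and $\xi=0$. Let $s(v)=w(v)/v$, entrywise. We show below that $-s$ is the gradient of a convex function $\Phi$, and we set
$$F_\lambda(v)=\tfrac12v^TAA^Tv+\tfrac\lambda2\|v\|^2+\Phi(v).$$
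The function of [1] is the case $n=M$, $\lambda=0$.

- **Definition 4 (algorithm).** Start from $\lambda=10^4\sqrt M\|A\|_F^2$, $v^0=\sqrt{n/(M\lambda)}\,\mathbf 1$ and $\theta=1$. Repeat the following *trial*.
  1. Put $\lambda'=\lambda e^{-\theta}$, $D=16\operatorname{diag}(s(v^0)/v^0)$ and
  $$\mathcal N(v)=(D+AA^T+\lambda'I)^{-1}(Dv+s(v)).$$
  This is the Newton step for $F_{\lambda'}$ with $D$ in place of $\nabla^2\Phi$.
  2. Start from $v=v^0$. Repeat $\lceil256q\log(10^4n/\min_mw_m(v^0))\rceil$ times: replace $v$ by $\mathcal N(v)$, clipped entrywise to $[v^0/2,\,2v^0]$.
  3. If $v\notin[\frac23v^0,\frac32v^0]$, reject the trial and halve $\theta$. Otherwise accept it: return $x=A^T\mathcal N(v)$ if $Ax>\mathbf 0$, and else continue with $(v^0,\lambda)\leftarrow(v,\lambda')$.

- **Theorem 1.** There are absolute constants $c_0,c_*$ with the following property. Let $A$ be a smoothed instance, let $0<\delta<1$, and put
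$$\ell=\log\frac{c_0M}{\sigma\delta},\qquad n=\min(M,\lceil N\ell^2\rceil).$$
With probability at least $1-\delta$, either $A$ is not separable, or the algorithm returns $x$ with $Ax>\mathbf 0$ after at most
$$\ell^{\,c_*}/\sigma\quad\text{steps.}$$

- **Corollary 1.** Separability of a smoothed instance can be decided within the same number of steps, with error probability at most $\delta$. A positive answer comes with a solution. A negative answer comes without a certificate.

- **Corollary 2.** Let $A$ be a smoothed instance, $c$ a fixed unit vector and $0<\varepsilon<1$. Put $\mathrm{OPT}=\max\{c^Tx:Ax\le\mathbf 1\}$. With probability at least $1-\delta$, either this polyhedron is unbounded, or $\sigma^{-1}\operatorname{polylog}(M/\sigma\delta\varepsilon)$ linear solves produce a feasible $x$ with $0<1/c^Tx\le1/\mathrm{OPT}+\varepsilon$.

- **Corollary 3** (known up to logarithms [2, 3]). With $n=M$, the algorithm solves every separable instance with unit rows in $O(\sqrt M\log(M\Omega)\log^2M)$ steps.

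Theorem 1 gives no gain over [4] when $\sigma\le N^{-1/2}$. Above this threshold, the noise added to a row is typically longer than the row. It still changes the margin of a fixed unit vector by only $O(\sigma\sqrt{\log M})$. We make no claim about bit complexity, or about optimality of the factor $1/\sigma$.

Several ideas come from earlier work. Weights of total mass near $N$ are due to [4], although ours depend only on $v$. A quadratic penalty homotopy for the function of [1] appears in [2], and Newton steps restricted to a box appear in [11]. Lemma 4 is a Kac–Rice computation [12]. Lemma 5 compares densities with the auxiliary problem of Gordon [13, 14]. Our contribution is the barrier, and the proof that every coordinate of its path moves at speed $\widetilde O(1/\sigma)$. The probabilistic lemmas are proved in the appendices.

We write $\|a\|_C^2=a^TCa$, $V=\operatorname{diag}(v)$, and $\Pi_z$ for the projector onto $z^\perp$. The vector $a_B$ equals $a$ on the index set $B$ and is zero elsewhere.

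## Proof

### Existence of a minimum

Suppose $n<M$. As $\xi$ grows, the sum of the weights decreases from $M$ to 0, with nonzero derivative wherever it is below $M$. So $\xi(v)$ is unique and $C^1$. It is nondecreasing in $v$ and homogeneous of degree one.

Put $t_m=(v_m/\xi)^\alpha$ and $\kappa_m=\alpha t_mP'(t_m)$. Then $0\le\kappa_m\le\alpha w_m$, and $\kappa_m=0$ when $v_m\ge\xi$. We have $dw_m=\kappa_m(d\log v_m-d\log\xi)$ and $\sum dw_m=0$. Hence $-s$ has a symmetric Jacobian and is a gradient, with
$$V\nabla^2\Phi\,V=\operatorname{diag}(w-\kappa)+\frac{\kappa\kappa^T}{\mathbf 1^T\kappa}.\tag{1}$$
For $n=M$ we take $\kappa=0$ and omit the last term. In both cases,
$$\tfrac1q\operatorname{diag}(s/v)\preceq\nabla^2\Phi\preceq\operatorname{diag}(s/v),\qquad \nabla^2\Phi\,v=s.\tag{2}$$

When $v_m<\xi$ we have $t_m\le w_m\le2t_m$, and so $\xi s_m\ge(\xi/v_m)^{1/q}$. Together with $(2M)^{1/(q-1)}\le2$, this gives for every $m$
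$$\frac{v_m}{w_m}\le\max(v_m,\xi),\qquad v_m\ge\frac\xi4\Big(w_m-\frac1M\Big),\qquad w_m\ge\max(1,\xi s_m)^{-q}.\tag{3}$$
Summing the middle inequality gives $\xi\le\|v\|_1$. Therefore $\|s\|\to\infty$ at every boundary point of the orthant.

For $\lambda>0$, the strongly convex function $F_\lambda$ thus has a unique minimizer $v=v(\lambda)>\mathbf 0$, which is $C^1$ in $(\lambda,A)$. With $x=A^Tv$ and $\Lambda=\sqrt\lambda\|v\|$, optimality gives
$$Ax=s-\lambda v,\qquad \|x\|^2+\Lambda^2=n.\tag{4}$$
If $A$ is separable, the Perceptron inequality $\mathbf 1^Tv\le v^TA\omega$ gives $\|v\|_1\le\sqrt{n\Omega}$.

### Normalization, linearization and lemmas

The algorithm is invariant under scaling of $A$. So we take $A=\bar A+G$, where the rows of $\bar A$ have norm at most $R=1/\sigma$. A large $c_0$ makes $\ell$ exceed any required constant. **The notation $a\lesssim b$ means $a\le\ell^{O(1)}b$**, with an absolute exponent. For instance, $n\lesssim N$ and $q\lesssim1$.

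Almost surely $x\ne0$, because $x=0$ forces $v\in\mathbb R\mathbf 1$ and $A^T\mathbf 1=0$. Put
$$C=\nabla^2\Phi(v)+\lambda I,\qquad C_0=C+\frac{(Ax)(Ax)^T}{\|x\|^2},\qquad Z=\Pi_vA\Pi_x,\qquad \bar Z=\Pi_v\bar A\Pi_x .$$
By (4), the pair $(v,x)$ determines $Ax$, $C$, $C_0$ and $\bar Z$. Since $v^TA\Pi_x=0$, we have $C+AA^T=C_0+ZZ^T$. Differentiating (4) shows that the *velocity* $p=-d\log v/d\log\lambda$ satisfies
$$Vp=(C_0+ZZ^T)^{-1}\lambda v.\tag{5}$$
From (2) and (4) we also get $Cv=s+\lambda v$ and $C_0v=2s$.

**Lemma 2 (homogeneity).** Let $T\succeq0$ with $Tv=0$, and let $a=(C_0+T)^{-1}\phi$. Write $a=\beta v+a'$ with $a'\perp v$, and put $\eta=\langle Ax,a\rangle/\|x\|^2$. Then
$$(C+T)a'=\phi-(\beta+\eta)s-(\beta-\eta)\lambda v,$$
$$\Lambda^2\beta^2+\|x\|^2\eta^2\le\|a\|_{C_0+T}^2\le\|\phi\|_{C^{-1}}^2.$$
If $\phi=\lambda v$, then $0\le\beta\le1$ and $|\eta|\le\frac12$. In that case $|(C+T)a'|\le\frac32(s+\lambda v)$ entrywise.

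*Proof.* The identity follows by expanding $(C_0+T)a$. The inequalities follow from $C\succeq\lambda I$ and $C_0+T\succeq C$.

For $\phi=\lambda v$, the middle term equals $\beta\Lambda^2$, so $\beta\in[0,1]$. For $\phi=Ax$, it equals $\eta\|x\|^2$, so $\eta\in[0,1]$. Finally, $(C_0+T)^{-1}\lambda v=v/2-(C_0+T)^{-1}Ax$, and the vector $v/2$ has $\eta=\frac12$. ∎

Call $(v,x)$ *regular* if
$$\xi(v)\le8/\sqrt N\qquad\text{and}\qquad\|\Pi_x\bar A^Tv\|\le\ell^2\sqrt N\,\|v\|.$$

**Lemma 3 (regularity).** With probability at least $1-\delta/2$, we have $\|A\|_F\le e^\ell$ and the following implication holds. If $A$ is separable, then $\Omega\le e^{2\ell}$ and $(v(\lambda),x(\lambda))$ is regular for every $\lambda>0$.

**Lemma 4 (conditioning).** Fix $\lambda$. Given $(v,x)$, let $\mathbb P_0$ be the law of $\bar Z$ plus a standard Gaussian map $x^\perp\to v^\perp$. For almost every $(v,x)$ and every measurable set $\mathcal F$,
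$$\mathbb P(Z\in\mathcal F\mid v,x)\le e^2(1+N/\lambda)^2\,\mathbb P_0(\mathcal F)^{1/2}.$$

**Lemma 5 (decoupling).** There is an absolute constant $c_2$ with the following property. Let $C'\succeq\lambda I$ be $m\times m$, let $f'\neq0$, and let $Z=\bar Z+G'$ with $G'$ standard Gaussian of size $m\times k$. Suppose $K\ge\max(100(m+k),\|\bar Z\|,1/\lambda)$. Put
$$u'=(C'+ZZ^T)^{-1}f',\qquad y=Z^Tu'.$$
For each $\pi=(\chi,\psi,U,Y)\in[0,\infty)^2\times(0,\infty)^2$, fix a set $\mathcal T_\pi\subset\mathbb R^m\times\mathbb R^k$ of standard Gaussian measure at least $1-K^{-c_2}$.

With probability at least $1-1/K$, there is a $\pi$ for which the vectors $g,h$ defined by
$$G'y=\chi u'+Yg,\qquad G'^Tu'=-\psi y+Uh$$
satisfy
$$\operatorname{dist}((g,h),\mathcal T_\pi)\le1,\qquad \frac U{\|u'\|},\ \frac Y{\|y\|}\in[\tfrac12,2],\qquad\langle h,y\rangle\le(\lambda+\chi)U.$$

We use Lemma 5 under $\mathbb P_0$, with $K=e^{\ell^3}$, on vectors $u=(C_0+ZZ^T)^{-1}f$. Write $u=\beta v+u'$ with $u'\perp v$. Eliminating $\beta$ gives $u'=(C'+ZZ^T)^{-1}f'$ on $v^\perp$, where the Schur complement $C'$ satisfies $C'\succeq\lambda I$. Here $f'\ne0$ unless $f\in\mathbb Rs$.

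With $\mu=\lambda+\chi$ and $\nu=1+\psi$, the lemma then provides $g\in v^\perp$ and $h\in x^\perp$ such that
$$(C_0+\chi\Pi_v)u=f-\bar Zy-Yg,\qquad \nu y=\bar Z^Tu+Uh.\tag{6}$$

### Speed of the path

**Proposition 1.** There is an absolute constant $c_1$ such that, with $S=R\ell^{c_1}$, every fixed $\lambda$ with $|\log\lambda|\le3\ell$ satisfies
$$\mathbb P\big((v,x)\text{ is regular and }\|p\|_\infty>S\big)\le e^{-\ell^3/3}.$$

*Proof.* Fix a regular pair $(v,x)$. By Lemma 4, it suffices to show that (5) gives $\|p\|_\infty\le S$ with $\mathbb P_0$-probability at least $1-(M+1)/K$.

Call row $m$ *heavy* if $v_m\ge8/\sqrt N$, and *light* otherwise. Denote the two sets by $H$ and $L$. Put $\gamma_m=(w_m-\kappa_m)/v_m^2+\lambda$. By (1), $C$ is $\operatorname{diag}(\gamma)$ plus a positive semidefinite term supported on $L$.

Heavy rows have $w_m=1$ and $\gamma_m=v_m^{-2}+\lambda$, so $|H|\le n$. By (3), light rows have $v_m\le8w_m/\sqrt N$, and hence $1/\gamma_m\lesssim w_m/N$. Thus, for every vector $a$,
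$$\|a_L\|_1\lesssim\|a\|_C,\qquad\|a_L\|\lesssim\|a\|_C/\sqrt N,\qquad\|v_L\|_1\lesssim\sqrt N.\tag{7}$$
Moreover, $\bar Z=\bar A\Pi_x-v(\Pi_x\bar A^Tv)^T/\|v\|^2$. Regularity therefore gives
$$\|\bar Z^Te_m\|\lesssim R+\sqrt N\,v_m/\|v\|,\qquad\|\bar Z^Ta\|\lesssim R\|a\|_1+\sqrt N\|a\|.\tag{8}$$
Given $\chi$, we write $d_m=\gamma_m+\chi$.

**Light rows.** Take $f=\lambda v$, so that $u=Vp$. By Lemma 2 with $T=ZZ^T$, we have $0\le\beta\le1$ and $\|y\|\le\Lambda$. If $f\in\mathbb Rs$, then $p=\beta\mathbf 1$ and we are done.

Otherwise, apply Lemma 5 with $\mathcal T_\pi=\{\|g\|_\infty\le\ell^3\}$. By Lemma 2 and (8), the vector $b=(C+\chi I)u'$ satisfies
$$|b_m|\le\tfrac32(s_m+\lambda v_m)+|(\bar Zy)_m|+Y|g_m|\lesssim s_m+\lambda v_m+R\sqrt N+\sqrt{N\lambda}\,v_m.$$
On a light row, $\gamma_mv_m\gtrsim s_m+\lambda v_m\gtrsim\sqrt N$ and $\gamma_m\gtrsim N+\lambda$. Hence $|b_m|\lesssim Rd_mv_m$.

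Let $\vartheta$ be the average of the numbers $u'_m/v_m$ with weights $\kappa_m$, or zero if $\kappa=0$. By (1),
$$\frac{u'_m}{v_m}=\frac{b_m}{d_mv_m}-\vartheta\,\frac{\kappa_m}{d_mv_m^2},\qquad 0\le\frac{\kappa_m}{d_mv_m^2}\le q.$$
Averaging with the weights $\kappa$, which vanish on $H$, gives $|\vartheta|\lesssim R$. So $|p_m|\lesssim R$ on all light rows.

**Heavy rows.** Fix $i\in H$ and now take $f=e_i/v_i$. By symmetry of the matrix in (5),
$$p_i=\lambda\langle v,u\rangle=\tfrac12-\langle Ax,u\rangle,\qquad E^2:=\|u\|_{C_0}^2+\|y\|^2=u_i/v_i\le1 .$$
Thus $|p_i|\le\Lambda E\le\sqrt n$ and $|p_i-\frac12|\le\|x\|$. We may therefore assume that $S\le\Lambda\le\sqrt n$ and $S\le2\|x\|$. With $c_1\ge4$, this gives $N\ge\ell^5$.

For each $\pi$, define the following deterministic objects.

- Order the heavy rows by decreasing $1/(d_mv_m)$, and call these values $\rho_1\ge\rho_2\ge\cdots$. Let $J=\lceil R^2\ell^5\rceil$, and let $B$ consist of the first $\min(J,|H|)$ heavy rows.
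- For $J\le k\le|H|$, the submatrix of $\bar A$ on the first $k$ heavy rows has at most $k/4$ singular values above $2R$. Let $\mathcal E_k$ be the space of vectors supported on these rows and orthogonal to the corresponding left singular vectors and to $s,v,e_i$. Then $\dim\mathcal E_k\ge k/2$, and $\|\bar Z^Te\|\le2R\|e\|$ for $e\in\mathcal E_k$.
- Put $W=C+\chi I+\bar Z\bar Z^T/\nu$.

Write $r=Yg+U\bar Zh/\nu$. Apply Lemma 5 with sets $\mathcal T_\pi$ that ensure:

- (a) $\sqrt N/2\le\|h\|\le2\sqrt N$ and $\|\bar Ah\|_\infty\lesssim R$;
- (b) the projection of $g$ on each $\mathcal E_k$ has norm at least $\sqrt k/2$;
- (c) $|\langle a,r\rangle|\lesssim Y\|a\|+U\|\bar Z^Ta\|/\nu$, for $a=W^{-1}\lambda v$ and for $a=W^{-1}(s-s_B)$.

By Gaussian and chi-square tail bounds, a standard Gaussian pair has these properties except with probability $O(M)e^{-\ell^4}$, with room for a perturbation of norm 1.

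Suppose that $|p_i|>S$. We will derive $|p_i|\lesssim R$ with an exponent independent of $c_1$. This is a contradiction when $c_1$ is large.

*Step 1: the parameters.* We have $|\beta|\le E/\Lambda\le E^2/S$. So $u_i'/v_i=E^2-\beta\ge E^2/2$, which gives $E^2\lesssim U\sqrt N$. Also $E\le E^2\Lambda/S\lesssim UN/S$. By (7) and $S\le\sqrt n$,
$$\|u'\|_1\le\sqrt n\|u'\|+\|u_L\|_1+|\beta|\,\|v_L\|_1\lesssim UN/S.$$
For large $c_1$, (a) now gives $|\langle\bar Ah,u'\rangle|\le UN/8$. By (6),
$$\nu\langle h,y\rangle=U\|h\|^2+\langle\bar Ah,u'\rangle\ge UN/8.$$
Since $\langle h,y\rangle\le\min(\mu U,\,4Y\sqrt N)$, we obtain
$$\mu\nu\ge N/8,\qquad U/\nu\le32\,Y/\sqrt N.\tag{9}$$
Next, $\|u\|\le\lambda^{-1/2}$, so (6), (7) and (8) give $\nu Y\lesssim R(\sqrt{N/\lambda}+1)$. Using (9) and $\lambda\le\mu\nu$,
$$\sqrt\lambda\,Y/\mu\lesssim R/\sqrt N.\tag{10}$$

*Step 2: the heavy rows bound $Y$.* On $H$, the vector $(C_0+\chi\Pi_v)u$ equals $(d_mu_m)_m$ plus a combination of $s$ and $v$. Project the first equation of (6) on $\mathcal E_k$.

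The left side has norm at most $1/\rho_k$, because $\sum_H(u_m/v_m)^2\le1$. By (b), the right side has norm at least $Y(\sqrt k/2-4R)\ge Y\sqrt k/4$. Hence $Y\rho_k\le4/\sqrt k$, and
$$Y^2\sum_{k>J}\rho_k^2\lesssim1.\tag{11}$$

*Step 3: both quantities in (c) are $\lesssim R$.* For $a=W^{-1}\lambda v$, we have
$$\mu\|a\|^2+\|\bar Z^Ta\|^2/\nu\le\lambda n/\mu.$$
The claim follows from (9), (10) and $\sqrt\lambda\,U\le2$.

For $a=W^{-1}(s-s_B)$, put $\hat a=(C+\chi I)^{-1}(s-s_B)$. The vector $a$ minimizes $\|a-\hat a\|^2_{C+\chi I}+\|\bar Z^Ta\|^2/\nu$. Comparing with $\hat a$ gives
$$\mu\|a-\hat a\|^2+\|\bar Z^Ta\|^2/\nu\le\|\bar Z^T\hat a\|^2/\nu .$$
By (8) and (9), it follows that
$$|\langle a,r\rangle|\lesssim Y\big(\|\hat a\|+R\|\hat a\|_1/\sqrt N\big).$$
The nonzero entries of $\hat a_H$ are the $\rho_k$ with $k>J$. By (11) and $|H|\le n$, they contribute $\lesssim R$.

On the light block, $\|\hat a_L\|_C\le\|s_L\|_{C^{-1}}\le\sqrt{qn}$. By (7) and $Y\le2$, this block also contributes $\lesssim R$.

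*Step 4: a test vector.* Put $T=\chi\Pi_v+\bar Z\bar Z^T/\nu$. Eliminating $y$ from (6) gives $(C_0+T)u=f-r$, with $r\perp v$.

Apply Lemma 2 to $\phi=\lambda v$ and to $\phi=s_B$. Call the results $(a^0,\beta_0,\eta_0)$ and $(a^1,\beta_1,\eta_1)$. Since $\|s_B\|_{C^{-1}}\le\sqrt J$, we have $|\beta_1|,|\eta_1|\le2\sqrt J/S\le\frac14$. Set
$$t=\frac{\beta_0+\eta_0}{1-\beta_1-\eta_1},\qquad a=a^0+ta^1 .$$
Then $|t|\le3$, and Lemma 2 gives
$$W\Pi_va=-t(s-s_B)+t'\lambda v\qquad\text{with } |t'|\le3.$$
By Step 3, $|\langle a,r\rangle|\lesssim R$. Pairing the equation for $u$ with $a$ gives
$$p_i=\frac{a^0_i}{v_i}+t\,\frac{a^1_i}{v_i}-t\langle s_B,u\rangle-\langle a,r\rangle .$$
Each of the two middle terms is at most $3\sqrt J\lesssim R$ in absolute value.

For the first term, put $z=\bar Z^Ta^0/\nu$. Lemma 2 gives $\|z\|\le\Lambda/\sqrt\nu$. Row $i$ of its identity, together with (8), gives
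$$\frac{|a_i^0|}{v_i}\le\frac52+\frac{|(\bar Zz)_i|}{d_iv_i}\lesssim1+\frac{R\sqrt N+\sqrt{N\lambda}\,v_i}{\sqrt\nu\,(1/v_i+\mu v_i)}\lesssim1+R\sqrt{\frac N{\mu\nu}}.$$
By (9), this is $\lesssim R$. So $|p_i|\lesssim R$, as required.

Lemma 5 was used at most $M+1$ times, which proves the proposition. ∎

### Convergence

*One trial.* On the box $[v^0/2,2v^0]$, the scale $\xi$ is within a factor 2 of its value at $v^0$. Each weight is therefore within a factor 4 of its value there. By (2),
$$D/(256q)\preceq\nabla^2\Phi\preceq D\quad\text{on the box.}$$
For two points of the box, with $\bar H$ the average Hessian of $\Phi$ between them,
$$\mathcal N(v)-\mathcal N(\tilde v)=(D+AA^T+\lambda'I)^{-1}(D-\bar H)(v-\tilde v).$$
So $\mathcal N$ contracts the $D$-norm by the factor $1-1/(256q)$. Clipping does not expand this norm.

The clipped map thus has a unique fixed point $v^\infty$, and $\|v^0-v^\infty\|_D\le4\sqrt n$. The prescribed number of steps gives, entrywise,
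$$|v-v^\infty|\le10^{-4}v^0,\qquad|\mathcal N(v)-\mathcal N(v^\infty)|\le10^{-4}v^0 .$$

If the trial is accepted, then $v^\infty$ is interior to the box, so $\mathcal N(v^\infty)=v^\infty=v(\lambda')$. Conversely, if $v(\lambda')\in[\frac34v^0,\frac43v^0]$, then $v(\lambda')$ is the fixed point and the trial is accepted.

At the start, strong convexity gives $\|v(\lambda)-v^0\|\le\|AA^Tv^0\|/\lambda\le10^{-4}v_1^0$. So $v^0$ always approximates $v(\lambda)$ with relative error at most $2\cdot10^{-4}$. It follows that
$$\|\log v(\lambda')-\log v(\lambda)\|_\infty\le\tfrac14\ \Longrightarrow\ \text{the trial is accepted.}\tag{12}$$

*Termination.* In an accepted trial,
$$AA^T\mathcal N(v)=s(v)+D(v-\mathcal N(v))-\lambda'\mathcal N(v)\ge0.12\,s(v^0)-2\lambda'v^0 .$$
For separable $A$, (3) and $v^0\le2v(\lambda')$ give $v_m^0/s_m(v^0)\le\|v^0\|_1^2\le4n\Omega$. Hence any accepted trial with $\lambda'\le1/(80n\Omega)$ returns a solution.

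*Counting the steps.* Consider the set of values $\log\lambda\in[-3\ell,3\ell]$ at which $(v,x)$ is regular and $\|p\|_\infty>S$. By Proposition 1, Fubini's theorem and Markov's inequality, it has measure at most $e^{-\ell^3/4}$ with probability at least $1-\delta/2$. Assume this event and that of Lemma 3, and let $A$ be separable.

All values of $\lambda$ used by the algorithm satisfy $|\log\lambda|\le3\ell$. In this range, (4) gives $s_m\le e^{O(\ell)}$, and (3) gives $w_m\ge e^{-O(\ell^2)}$. Since $\|Vp\|_C\le\sqrt n$, we have $\|p\|_\infty\le e^{O(\ell^2)}$ throughout the range. The exceptional set therefore contributes less than $1/20$ to $\int\|p\|_\infty\,d\log\lambda$.

By (12), every trial with $\theta\le1/(5S)$ is accepted. So $\theta$ stays above $1/(10S)$, and there are $O(S\ell)$ trials of $O(\ell^3)$ steps each. This proves Theorem 1. ∎

## Proof of corollaries

### Decision

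Stop the algorithm after $\ell^{c_*}/\sigma$ steps. Answer "not separable" if it has returned nothing.

### Linear programming

Suppose the polyhedron is bounded. For $t>0$, put $A_t=t\mathbf 1c^T-A$.

If $A_tx>\mathbf 0$, then $c^Tx>0$, since otherwise $Ax<\mathbf 0$. So $x/(t\,c^Tx)$ is strictly feasible, with value $1/t$. Conversely, if $t>1/\mathrm{OPT}$, an optimal point satisfies $A_tx>\mathbf 0$. Thus $A_t$ is separable exactly when $t>1/\mathrm{OPT}$.

With probability at least $1-\delta/2$,
$$1/\mathrm{OPT}\le\max_m(Ac)_m\le\bar t:=1+\sqrt{2\log(2M/\delta)}.$$
For fixed $t$, the matrix $A_t/(1+t)$ is a smoothed instance with noise $\sigma/(1+t)$. Apply Corollary 1 with a union bound over the positive multiples of $\varepsilon$ up to $\bar t+\varepsilon$. Bisection on this grid gives the result.

### Worst case

For $n=M$, we have $\|p\|_2\le\|Vp\|_C\le\sqrt M$ on every instance. By (12), $\theta$ stays above $1/(8\sqrt M)$. Each trial has $O(\log^2M)$ steps, and $\log\lambda$ ranges over an interval of length $O(\log(M\Omega))$.

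## Appendix A: Margin and regularity

**Proof of Lemma 1.** We use the following consequence of Ball's theorem [15], stated in [7, Lemma 2.1.7]. A Gaussian vector with any mean and covariance $\varsigma^2I_N$ lies outside a given convex body, and within distance $\varepsilon$ of it, with probability at most $4\varepsilon N^{1/4}/\varsigma$.

The number $\Omega^{-1/2}$ is the distance from the origin to the convex hull of the rows. The average row has covariance $\sigma^2I/M$ and is independent of the centred rows. Condition on the centred rows and apply the bound. ∎

**Proof of Lemma 3.** By Markov's inequality and Lemma 1, outside an event of probability $\delta/4$ we have $\|A\|_F,\|G\|_F\le e^\ell$, and $\Omega\le e^{2\ell}$ if $A$ is separable. Fix an $e^{-6\ell}$-net of the unit sphere, with at most $e^{7N\ell}$ points. Each union bound below fails with probability at most $e^{-\ell}$.

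*Few rows are close to a separator.* Fix a net point $z$. Let $P_m$ and $Q_m$ be the probabilities that $(Az)_m$ lies in $(-\infty,-1/\ell)$ and in $[-1/\ell,2/\ell]$, respectively.

If $(\bar Az)_m>\ell$, then $Q_m\le1/M$. Otherwise, shifting the second interval by $-3/\ell$ reduces the density by a factor at most $e^4$, so $Q_m\le e^4P_m$.

Let $X$ count the rows in the second interval. By independence,
$$\mathbb E\big[(1+e^{-4})^X\,;\ Az\ge-\mathbf 1/\ell\big]=\prod_m(1-P_m+e^{-4}Q_m)\le e.$$
Apply Markov's inequality and a union bound over the net. It follows that every unit $z$ with $Az\ge\mathbf 0$ has at most $N\ell^2/4$ rows with $(Az)_m<1/\ell$.

If $n<M$ and $z$ is a unit separator, then (3) and (4) give
$$\sqrt n\ge v^TAz\ge\frac\xi{4\ell}\Big(\frac{3n}4-1\Big)\ge\frac{\xi n}{8\ell}.$$
So $\xi\le8/\sqrt N$. If $n=M$, then $\xi=0$.

*The second condition.* For a unit vector $z$, let $S_{z,k}$ be the set of the $k$ rows with the smallest $(Az)_m$. For fixed $z$, this set is independent of $G\Pi_z$. Union bounds give the following three facts.

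- For all net points $z$ and all $k$, $\|\Pi_zG^T\mathbf 1_{S_{z,k}}\|=O(\sqrt{kN\ell})$.
- For all net points $z$, at most $3N$ entries of $Az$ lie within $2e^{-5\ell}$ of any one entry. For a single $z$, this fails with probability at most $M(2Me^{-5\ell})^{3N}$.
- Every submatrix of $G$ with at most $3N$ rows has norm $O(\sqrt{N\ell})$.

Moving from a unit vector to its nearest net point changes each entry of $Az$ by at most $e^{-5\ell}$. It therefore changes $S_{z,k}$ in at most $\min(2k,3N)$ rows. So the first bound extends to all unit $z$, however ties are broken.

By (4), $v_m$ is a decreasing function of $(Ax)_m$. Sort $v$ in decreasing order, and put $v_{(M+1)}=0$ and $z=x/\|x\|$. Then
$$v=\sum_k(v_{(k)}-v_{(k+1)})\mathbf 1_{S_{z,k}},$$
$$\sum_k(v_{(k)}-v_{(k+1)})\sqrt k\le\sum_k\frac{v_{(k)}}{\sqrt k}\le\|v\|\sqrt{1+\log M}.$$
Hence $\|\Pi_xG^Tv\|\le\ell^2\sqrt N\|v\|$. Finally, $\Pi_x\bar A^Tv=-\Pi_xG^Tv$. ∎

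## Appendix B: Conditioning

We prove Lemma 4.

*The conditional law.* The fibre of the map $A\mapsto(v,x)$ is the affine space of matrices
$$(s-\lambda v)x^T/\|x\|^2+Z,\qquad Z=\Pi_vZ\Pi_x.$$
Differentiating the optimality conditions gives
$$\mathcal J\binom{dv}{dx}=\binom{-dA\,x}{dA^Tv},\qquad\mathcal J=\begin{pmatrix}C&A\\-A^T&I\end{pmatrix}.$$
The right side is a linear map of $dA$ that depends only on $(v,x)$. Its image is the hyperplane $(v,x)^\perp$. On this hyperplane, $\mathcal J^{-1}$ multiplies volumes by
$$\frac{\|\mathcal J^T(v,x)\|}{\|(v,x)\|\,\det\mathcal J}.$$
The vector $\mathcal J^T(v,x)=(2\lambda v,2x)$ is constant on the fibre. By the coarea formula, the conditional law of $Z$ has density proportional to $\det\mathcal J=\det(C_0+ZZ^T)$ with respect to $\mathbb P_0$.

Up to a constant, this determinant is $\Delta(Z)=\det(C'+ZZ^T)$ on $v^\perp$. By Cauchy–Schwarz, it remains to prove
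$$\mathbb E_0\Delta^2\le e^4(1+N/\lambda)^4(\mathbb E_0\Delta)^2.\tag{13}$$

*The second moment.* Let $G'$ be standard Gaussian and put $\Delta_t(Z)=\mathbb E\,\Delta(Z+\sqrt t\,G')$. We claim that
$$\|\nabla\Delta_t\|_F^2\le\min(N/\lambda,\,4/t)\,\Delta_t^2.$$
The first bound follows from $\nabla\Delta=2\Delta\,(C'+ZZ^T)^{-1}Z$ and $\|(C'+ZZ^T)^{-1}Z\|\le1/(2\sqrt\lambda)$.

For the second, work in an eigenbasis of $C'$. By Cauchy–Binet, $\Delta$ is a nonnegative combination of squared minors of $Z$. So it suffices to treat $\det(X)^2$ for a square matrix $X$.

Distinct minors of a Gaussian matrix are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. Therefore
$$\mathbb E\det(X+\sqrt t\,G')^2=\int_0^\infty e^{-r}Q(r)\,dr,\qquad Q(r)=\det(t\,r\,I+X^TX).$$
In terms of the singular values $\varsigma_i$ of $X$,
$$\|\nabla_XQ\|_F^2=4Q^2\sum_i\frac{\varsigma_i^2}{(tr+\varsigma_i^2)^2}\le\frac4t\,QQ'.$$
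Integration by parts gives $\int e^{-r}Q'\le\int e^{-r}Q$. The claim follows by Cauchy–Schwarz.

Now put $\varphi(t)=\mathbb E\,\Delta_t(\bar Z+\sqrt{1-t}\,G')^2$. The heat equation gives
$$-\varphi'(t)=\mathbb E\|\nabla\Delta_t\|_F^2\le\min(N/\lambda,4/t)\,\varphi(t).$$
Integrating over $[0,1]$ proves (13). ∎

## Appendix C: Decoupling

We prove Lemma 5. Drop the primes, and call the true solution $(u^*,y^*)$. By scaling, assume $\|C^{-1}f\|=1$. Put
$$\mathcal L(G)=\begin{pmatrix}C&\bar Z+G\\-(\bar Z+G)^T&I\end{pmatrix},\qquad\mathcal L_\pi=\mathcal L(0)+\operatorname{diag}(\chi I,\psi I).$$
The symmetric part of $\mathcal L(G)$ is at least $I/K$. So its principal minors are positive, and its inverse has norm at most $K$.

*Expected determinant.* Write $\det\mathcal L_\pi=\sum c_{ij}\chi^i\psi^j$. Each $c_{ij}$ is a sum of principal minors of $\mathcal L(0)$, so it is nonnegative.

Expand $\det\mathcal L(G)$ in the minors of $\mathcal L(G)-\mathcal L(0)$. Each nonzero such minor is, up to sign, a product of two minors of $G$. By orthogonality, only the principal ones have nonzero mean, and these are squares. Hence
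$$\mathbb E\det\mathcal L(G)=\sum_jj!\,c_{jj}.$$
Fix an index $j$ of a largest term. By Stirling's formula, whenever $\chi\psi\ge j$,
$$e^j\,\mathbb E\det\mathcal L(G)\le K^{O(1)}j^jc_{jj}\le K^{O(1)}\det\mathcal L_\pi.\tag{14}$$

*Smoothing.* Let $\varepsilon=K^{-c_3}$, for a large absolute constant $c_3$. Let $g_0,h_0$ be independent standard Gaussian vectors, and put
$$(u,y)=\mathcal L(G)^{-1}(f+\varepsilon g_0,\ \varepsilon h_0).$$
Let $\mathcal G$ be the event that $\|G\|,\|g_0\|,\|h_0\|\le K$ and $\|Z^TC^{-1}f\|\ge K^{-2}$. It has probability at least $1-1/(2K)$.

On $\mathcal G$, we have $\|(u,y)-(u^*,y^*)\|\le2\varepsilon K^2$. The identities
$$y^*=(I+Z^TC^{-1}Z)^{-1}Z^TC^{-1}f=Z^Tu^*,\qquad u^*=C^{-1}(f-Zy^*)$$
then show that $\|u\|,\|y\|\in[K^{-8},K^4]$.

*The density.* Define the affine functions $a=f-Cu-\bar Zy$ and $b=y-\bar Z^Tu$ of $(u,y)$. The equations read
$$a=Gy-\varepsilon g_0,\qquad b=G^Tu+\varepsilon h_0.$$
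Change variables from $(g_0,h_0)$ to $(u,y)$. The density of $(u,y)$ restricted to $\mathcal G$ satisfies
$$\varrho(u,y)\le\mathbb E\big[\mathbf 1_{\|G\|\le K}\det\mathcal L(G)\,\phi_\varepsilon(Gy-a)\,\phi_\varepsilon(b-G^Tu)\big],$$
where $\phi_\varsigma$ denotes the $N(0,\varsigma^2I)$ density. From now on, fix a pair $(u,y)$ attainable on $\mathcal G$.

The matrix $G^\perp=\Pi_uG\Pi_y$ is independent of $G-G^\perp$, which has rank at most 2 and determines $Gy$ and $G^Tu$. When $\|G-G^\perp\|\le2K$, the determinants of $\mathcal L(G)$ and $\mathcal L(G^\perp)$ agree within a factor $(1+2K^2)^4$. This event has probability at least $\frac12$, so
$$\mathbb E\det\mathcal L(G^\perp)\le K^{O(1)}\mathbb E\det\mathcal L(G).$$

Therefore $\varrho(u,y)$ is at most $K^{O(1)}\mathbb E\det\mathcal L(G)$ times the density of $(Gy-\varepsilon g_0,\,G^Tu+\varepsilon h_0)$ at $(a,b)$. In this Gaussian pair, the part of the first vector orthogonal to $u$ is independent of the second vector. The remaining coordinate has conditional density at most $1/\varepsilon$.

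With $U_0^2=\|u\|^2+\varepsilon^2$ and $Y_0^2=\|y\|^2+\varepsilon^2$, we obtain
$$\varrho(u,y)\le K^{O(1)}\,\mathbb E\det\mathcal L(G)\;\phi_{Y_0}(a)\,\phi_{U_0}(b)\,\exp\frac{\langle a,u\rangle^2}{2\|u\|^2Y_0^2}.\tag{15}$$

*The choice of $\pi$.* Put $\tau=\langle b,y\rangle$. Choose $\chi_0,\psi_0\ge0$ with
$$\chi_0\psi_0=j,\qquad\chi_0\|u\|^2-\psi_0\|y\|^2=\tau.$$
Obtain $\pi$ by rounding $(\chi_0,\psi_0,\|u\|,\|y\|)$ upward to multiples of $\varepsilon$. Only $K^{O(1)}$ values of $\pi$ can occur. Put
$$g_\pi=(a-\chi u)/Y,\qquad h_\pi=(b+\psi y)/U.$$

On $\mathcal G$, we have $|\langle a,u\rangle-\tau|\le2\varepsilon K^5$. Expanding the squares gives
$$\|g_\pi\|^2+\|h_\pi\|^2=\frac{\|a\|^2}{Y_0^2}+\frac{\|b\|^2}{U_0^2}-\frac{\langle a,u\rangle^2}{\|u\|^2Y_0^2}+2j+O(\varepsilon K^{c_4}).$$
The absolute constant $c_4$ does not depend on $c_3$. Indeed, all quantities involved, and the reciprocals of all denominators, are bounded by fixed powers of $K$.

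For large $c_3$, the error is at most 1 and $Y^mU^k\le2Y_0^mU_0^k$. Then (14) and (15) give
$$\varrho(u,y)\le K^{O(1)}\,\frac{\det\mathcal L_\pi}{Y^mU^k}\,\phi_1(g_\pi)\,\phi_1(h_\pi).$$

*Conclusion.* For fixed $\pi$, the fraction above is the Jacobian of the affine map $(u,y)\mapsto(g_\pi,h_\pi)$. Integrating and summing over $\pi$ gives
$$\mathbb P\big(\mathcal G\text{ and }(g_\pi,h_\pi)\notin\mathcal T_\pi\big)\le K^{O(1)-c_2}\le\frac1{2K}$$
when $c_2$ is large.

On $\mathcal G$, the pair $(g,h)$ defined from the true solution is within $O(\varepsilon K^{c_4})\le1$ of $(g_\pi,h_\pi)$. The ratios $U/\|u^*\|$ and $Y/\|y^*\|$ lie in $[\frac12,2]$. Finally, $\tau+\psi_0\|y\|^2=\chi_0\|u\|^2$ and $\lambda U\ge K^{-9}$, so
$$\langle h,y^*\rangle=\chi U+O(\varepsilon K^{c_4})\le(\lambda+\chi)U.\qquad∎$$
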